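# Guarding a Convex Target Set from a Faster Evader: The Least Miss Distance in the Plane and a Counterexample in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the attack game of Lee and Bakolas, whose payoff is the distance between pursuer and evader when the evader reaches a convex target, in the case of a faster evader. For every planar convex body, we show that the least value over all initial states is the uniform distance ρ from the boundary curve to the closed curves that the pursuer can traverse at his own speed. When the nearest curve is unique, an explicit barrier function identifies exactly the states of value ρ. The evader forces a fraction 1 − O(N⁻²) of ρ by circling the target N times, and the disc shows that this order is sharp. Finally, we construct a convex polytope in three dimensions on which the pursuer does strictly better than the corresponding formula, at every speed ratio above one.

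## I. Introduction

In Isaacs' game of guarding a target [1], a pursuer tries to intercept an evader before she enters a given set. If he cannot, he may still try to be close to her when she arrives. Lee and Bakolas [2] call this the attack game. Extending work on circular targets [3], they solve it for smooth convex targets and a slower evader. Both players then run straight to one boundary point.

Later work treats higher dimensions [4] and, for the capture game, arbitrary targets [5], [6] and sampled controls [7]. Perimeter-defense games confine the defender to the boundary [8]. A faster attacker has been considered in games with a capture range [9], and numerically for a point target with a flyby payoff [10].

The general-target results in [2] and [4]–[7], however, all require a pursuer who is at least as fast as the evader. A faster evader cannot be caught at a point [11], so the miss distance is the only thing at stake. She can also skirt the target until the pursuer falls behind. We know of no earlier determination of the resulting miss distance for general convex targets.

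The main contribution of this paper is a lower bound on this distance that holds at every state of the planar game. It is attained whenever the evader starts sufficiently far away, where the formula of [2] would predict no miss. Under a uniqueness condition, which we verify for several classes of targets, we find all states at which it is attained. We also determine the worst-case order of the number of laps needed, and show that the formula fails in space. At the remaining planar states we obtain bounds on the value, not a complete solution.

Several tools have earlier sources. Evasion near a prescribed path is due to Chernous'ko [11], and following a Lipschitz image of the evader is a standard device (see [12]). Our extension argument combines Kirszbraun's method [13] with an inequality modelled on Connelly's spider webs [14]. A related boundary extension problem appears in [15]. The spatial example exploits the nonamenability of a tree, in the spirit of [16].

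Section II formulates the game. Section III solves an auxiliary game of kind in every dimension. Section IV treats the planar game of degree, Section V gives the examples, and Section VI concludes.

## II. Problem Formulation

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be compact and convex with nonempty interior. Smoothness is not required, and the pursuer may cross $\Omega$. The speed ratio is $\gamma=v_E/v_P>1$. We put $\nu=1/\gamma$ and scale time so that
$$\dot x_P=\nu u_P,\qquad \dot x_E=u_E,\qquad \|u_P\|,\|u_E\|\le1 .$$
An initial state $\mathbf x=(x_P,x_E)$ satisfies $x_E\notin\Omega$ and $x_E\ne x_P$. Play ends at capture, $x_P=x_E$, or at the first time $t_a$ with $x_E\in\Omega$. The evader maximizes, and the pursuer minimizes,
$$J_a=\|x_E(t_a)-x_P(t_a)\| .$$
We set $J_a=0$ if she is captured or never attacks.

Strategies are piecewise open-loop [17]. At each decision instant a player observes the past, then selects an input and the next decision instant. Decision instants may not accumulate. Let $\underline V(\mathbf x)$ be the supremum of the payoffs the evader can guarantee, and $\overline V(\mathbf x)$ the infimum of those the pursuer can guarantee. Then $\underline V\le\overline V$, and we write $V$ where they agree.

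Let $X=\mathbb R^n\setminus\operatorname{int}\Omega$, and let $d$ be the shortest-path distance in $X$. The nearest-point projection $\mathrm{Proj}_\Omega$ maps $X$ onto $\partial\Omega$ without increasing lengths. A point $z\in\partial\Omega$ is *visible* if $[x_E,z]\subset X$.

**Definition 1 (Post map).** A post map is a map $F:\partial\Omega\to\mathbb R^n$ that is $\nu$-Lipschitz with respect to $d$. Define
$$\rho=\min_F\ \max_{z\in\partial\Omega}\|F(z)-z\|, \tag{1}$$
where $F$ ranges over post maps. Minimizers are called *optimal*.

Problem (1) is convex, and its minimum exists by the Arzelà–Ascoli theorem. Two facts convert paths into strategies.

**Fact 1.** Suppose a causal rule assigns to each evader path a $\nu$-Lipschitz path $p$ starting at $x_P$, with $\|p(t_a)-x_E(t_a)\|\le r$ whenever she attacks. Then $\overline V\le r$.

*Proof.* The pursuer decides every $h$ time units and follows $p$ with delay $h$. This adds at most $\nu h$ to the payoff. ∎

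**Fact 2.** Let $e:[0,T]\to X$ be a unit-speed path starting at $x_E$. For every $\varepsilon>0$, the evader can stay within $\varepsilon$ of $e(t)$ on $[0,T]$ without being captured or touching $\Omega$. Suppose further that a final part of $e$ lies on $\partial\Omega$, and that every pursuer path is at distance at least $r$ from $e(t)$ at some time $t$ in that part. Then $\underline V\ge r$.

*Proof.* Dilate $e$ slightly about an interior point of $\Omega$, join it to $x_E$, and inscribe a fine polygon. This reduces the first claim to a path with finitely many straight legs at positive distance from $\Omega$.

On each leg the evader chooses a small $\delta$ below the current separation. She runs in the direction of the leg and observes every $\delta/4$ time units. When she first sees a separation of at most $\delta$, it still exceeds $\delta/2$. Let $p$ be the pursuer's position then.

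She spirals about $p$ with radial speed $\nu$ and tangential speed $\sqrt{1-\nu^2}$ until $x_E-p$ points in the direction of the leg. This takes at most a half-turn, hence time $O_\nu(\delta)$. She then runs the remaining length of the leg, directly away from $p$. Her distance from $p$ grows at rate at least $\nu$ throughout, so she is not captured. Each leg adds $O_\nu(\delta)$ to the tracking error.

For the second claim, assume $r>5\varepsilon$. She observes at intervals of at most $\varepsilon$ during the final part. At some observation the separation is at least $r-3\varepsilon$. She then runs to the nearest point of $\Omega$ and obtains at least $r-5\varepsilon$. ∎

## III. The Game of Kind

Fix a post map $F$. We ask whether the pursuer can be at $F(z)$, to any desired accuracy, whenever the evader arrives at $z$. Define the barrier function
$$B(\mathbf x;F)=\max_{z\in\partial\Omega}\big(\|x_P-F(z)\|-\nu\, d(x_E,z)\big). \tag{2}$$
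Replacing $z$ by the first boundary point on a shortest path from $x_E$ does not decrease this expression. The maximum is therefore attained at a visible point.

If $B>0$, the evader wins the race to that point. The converse needs an argument, because $F$ may stretch chords by more than $\nu$ and Kirszbraun's theorem does not apply.

**Proposition 1.** If $B(\mathbf x;F)\le0$, there is a locally $\nu$-Lipschitz map $G:\mathbb R^n\setminus\Omega\to\mathbb R^n$ such that $G(x_E)=x_P$ and
$$\|G(y)-F(\mathrm{Proj}_\Omega y)\|\le\nu\operatorname{dist}(y,\Omega). \tag{3}$$

*Proof.* First let $\Omega$ be a polytope. Suppose $G$ is $\nu$-Lipschitz for $d$ on a set $S$ consisting of $\partial\Omega$ and finitely many other points of $X$. We extend it to one more point $y$. Starting from $\partial\Omega\cup\{x_E\}$ and repeating over a countable dense set then proves the claim.

Choose $Y$ to minimize
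$$\Lambda=\max_{a\in S}\frac{\|G(a)-Y\|}{d(y,a)},$$
and suppose for contradiction that $\Lambda>\nu$. Call the maximizers *active*. If a shortest path from $y$ to an active point $a$ met $\partial\Omega$ at $z\ne a$, then
$$\|G(a)-Y\|\le\Lambda d(y,z)+\nu d(z,a)<\Lambda d(y,a),$$
which is impossible. Hence that path is straight and $[y,a)$ misses $\Omega$.

Let $u_a$ and $\phi_a$ be the unit vectors along $a-y$ and $G(a)-Y$. We claim that distinct active points satisfy
$$\langle\phi_a,\phi_b\rangle>\langle u_a,u_b\rangle. \tag{4}$$
If $[a,b]\subset X$, this follows from the law of cosines, since $\|G(a)-G(b)\|<\Lambda\|a-b\|$.

Otherwise $y,a,b$ span a triangle $\Delta$ with angle $\alpha\in(0,\pi)$ at $y$. The polygon $\operatorname{conv}(\{a,b\}\cup(\Omega\cap\Delta))$ meets $[y,a]$ and $[y,b]$ only at $a$ and $b$. Its boundary facing $y$ is a chain in $X$ from $a$ to $b$. The vertices of this chain belong to $S$ and are joined to $y$ by segments in $X$.

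In polar coordinates about $y$, let the chain have radius $1/g(\theta)$, $0\le\theta\le\alpha$. On each edge $g''=-g$. By convexity, $g'$ jumps downward at the vertices. Interpolate the vertex values of $G$ linearly along the edges, call the result $\hat G(\theta)$, and put
$$\phi=g\,(\hat G-Y)/\Lambda,\qquad q=1-\|\phi\|^2 .$$
Then $q\ge0$ at every vertex, while $\phi(0)=\phi_a$ and $\phi(\alpha)=\phi_b$.

Since $\nu<\Lambda$, the Lipschitz condition on each edge gives $\|g\phi'-g'\phi\|^2<g^2+g'^2$. Using $g''=-g$, this becomes
$$\|\phi'\|^2-\|\phi\|^2+(qg'/g)'<0 .$$
The function $qg'/g$ vanishes at both ends and has no upward jumps. Integration therefore gives
$$Q(\phi):=\int_0^\alpha\big(\|\phi'\|^2-\|\phi\|^2\big)\,d\theta<0 .$$
Let $\psi=(\phi_a\sin(\alpha-\theta)+\phi_b\sin\theta)/\sin\alpha$. Then $Q(\phi)=Q(\psi)+Q(\phi-\psi)$, and the last term is nonnegative by Wirtinger's inequality because $\alpha<\pi$. Thus
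$$0>Q(\psi)=2\big(\cos\alpha-\langle\phi_a,\phi_b\rangle\big)/\sin\alpha,$$
which proves (4).

By minimality of $Y$, some convex combination $\sum c_a\phi_a$ over active points vanishes. It involves at least two points, so (4) gives
$$0=\Big\|\sum c_a\phi_a\Big\|^2>\Big\|\sum c_au_a\Big\|^2,$$
a contradiction. We may therefore set $G(y)=Y$.

For general $\Omega$, take polytopes $\Omega_k\supset\Omega$ converging to $\Omega$. Prescribe $F\circ\mathrm{Proj}_\Omega$ on $\partial\Omega_k$ and $x_P$ at $x_E$. These data are $\nu_k$-Lipschitz for the exterior path distance of $\Omega_k$, with $\nu_k\to\nu$. Their extensions satisfy (3) with $\nu_k$, since $\mathrm{Proj}_\Omega$ is constant on $[y,\mathrm{Proj}_\Omega y]$. A locally uniform subsequential limit is the required map. ∎

**Proposition 2.** For every post map and every state,
$$\overline V(\mathbf x)\le\max_{z\in\partial\Omega}\|F(z)-z\|+\max\{B(\mathbf x;F),0\}. \tag{5}$$

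*Proof.* If $B\le0$, apply Fact 1 to $p(t)=G(x_E(t))$. If $B=c>0$, move each value of $F$ a distance $c$ toward $x_P$, stopping at $x_P$ if it is reached. This operation is nonexpansive. It produces a post map within $c$ of $F$ whose barrier function is nonpositive. ∎

**Remark 1.** These two proofs do not use $\nu<1$. For a slower evader the identity is a post map, and (5) gives the attack value of [2] as an upper bound.

## IV. The Game of Degree

In this section $n=2$. Let $z(s)$, $s\in\mathbb R$, traverse $\partial\Omega$ counterclockwise by arclength, with period $L$. Post maps are then the $L$-periodic $\nu$-Lipschitz functions $F(s)$. We first find the dual of (1) and then turn it into an attack.

### A. The Co-State

A *co-state* is a right-continuous, $L$-periodic function $\lambda:\mathbb R\to\mathbb R^2$ with total variation at most one per period. Put
$$\Phi(\lambda)=\int_0^L\big(\langle\lambda,z'\rangle-\nu\|\lambda\|\big)\,ds .$$

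**Proposition 3.** We have $\rho=\max_\lambda\Phi(\lambda)\ge(1-\nu)L/(2\pi)$, and some maximizer satisfies $\|\lambda\|\le1/2$. Every maximizer has variation one. Together with any optimal $F$, it satisfies
$$\langle\lambda,F'\rangle=\nu\|\lambda\|\ \text{ a.e.},\qquad d\lambda=-\frac{z-F}{\rho}\,|d\lambda| . \tag{6}$$
If some maximizer is nonzero almost everywhere, the optimal post map is unique.

*Proof.* Integration by parts over one period gives
$$\Phi(\lambda)\le\int\langle\lambda,z'-F'\rangle\,ds=-\int\langle z-F,d\lambda\rangle\le\max\|z-F\|. \tag{7}$$
By convexity, $z'/(2\pi)$ is a co-state. This gives the perimeter bound, and in particular $\rho>0$.

Apply the Hahn–Banach theorem in the space of continuous periodic curves. It yields a vector measure $\mu$ of total variation one such that $\int\langle z-F,d\mu\rangle\ge\rho$ for every post map. Translating $F$ shows that $\mu$ has total mass zero. Hence $\mu=-d\lambda$ for a co-state $\lambda$, determined up to a constant.

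Choose the constant so that $c=0$ minimizes $\int_0^L\|\lambda-c\|\,ds$. The subgradient condition gives a measurable field $u$ of mean zero with $\|u\|\le1$ and $\langle\lambda,u\rangle=\|\lambda\|$. Taking $F'=\nu u$ shows that $\Phi(\lambda)\ge\rho$.

The minimizer $0$ lies in the closed convex hull of the range of $\lambda$, since otherwise projecting onto that hull would improve it. The range has diameter at most $1/2$, so $\|\lambda\|\le1/2$.

Equality in (7) forces variation one and (6). If $\lambda\ne0$ almost everywhere, then (6) determines $F'$ and at least one value of $F$. ∎

### B. The Lower Bound

The pursuer need not answer a periodic attack periodically. The next result limits what he gains by not doing so.

**Proposition 4.** Let $N\ge2$ be an integer. Every $\nu$-Lipschitz function $f:[s_0,s_0+NL]\to\mathbb R^2$ satisfies
$$\max_s\|f(s)-z(s)\|\ge\frac{\rho}{1+\pi^2/(2N^2)} . \tag{8}$$
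From any state, the evader can thus guarantee every smaller payoff by approaching the target and following its boundary for at most $N$ laps.

*Proof.* Take a maximizing co-state with $\|\lambda\|\le1/2$, and let $m(s)=|d\lambda|((s_0,s])$. Filling jumps by segments, write $\lambda(s)=\tau(m(s))$, where $\tau$ is $1$-Lipschitz on $[0,N]$ and $\|\tau\|\le1/2$. Define
$$w(m)=\sin^2(\pi m/N),\qquad \lambda_N(s)=w(m(s))\lambda(s).$$
We have $m(s+L)=m(s)+1$ and $\sum_{k=0}^{N-1}w(m+k)=N/2$. Since $\lambda_N$ vanishes at both ends, the calculation in (7) yields
$$\frac N2\rho=\int_{s_0}^{s_0+NL}\big(\langle\lambda_N,z'\rangle-\nu\|\lambda_N\|\big)\,ds\le\max\|z-f\|\int_0^N\|(w\tau)'\|\,dm .$$
The inequality $\sqrt{w^2+A}\le w+A/(2w)$ gives
$$\|(w\tau)'\|\le w+\frac{w'}2\big(\|\tau\|^2\big)'+\frac{w'^2}{2w}\|\tau\|^2 .$$
Integrate the middle term by parts and use $w'^2/w-w''=2\pi^2/N^2$. This gives
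$$\int_0^N\|(w\tau)'\|\,dm\le\frac N2+\frac{\pi^2}{N^2}\int_0^N\|\tau\|^2\,dm\le\frac N2+\frac{\pi^2}{4N},$$
which proves (8). The last assertion follows from Fact 2. ∎

### C. The Least Value and Its Barrier

For a point $p$ and a parameter $s$, let
$$U(p,s)=\min\Big\{\sup_{\sigma\in\mathbb R}\|f(\sigma)-z(\sigma)\| : f \text{ is }\nu\text{-Lipschitz on }\mathbb R,\ f(s)=p\Big\}.$$
The minimum exists by the Arzelà–Ascoli theorem. Translating $f$ shows that $U$ is $1$-Lipschitz in $p$.

**Proposition 5.**

(i) For every visible point $z(s)$,
$$\underline V(\mathbf x)\ge\min\{U(p,s):\|p-x_P\|\le\nu\|x_E-z(s)\|\}. \tag{9}$$

(ii) If $z(s)=\mathrm{Proj}_\Omega x_E$, then
$$U(x_P,s)-\nu\operatorname{dist}(x_E,\Omega)\le\underline V\le\overline V\le U(x_P,s).$$

(iii) We have $U(p,s)\ge\rho$, with equality exactly when $p=F(s)$ for some optimal post map $F$.

*Proof.* (i) The evader tracks the segment to $z(s)$ and observes the pursuer's position $p$. The constraints defining $U$ decouple at $s$. Hence $U(p,s)$ is the larger of the two corresponding minima over the half-lines $\sigma\ge s$ and $\sigma\le s$. She runs along the boundary in the direction that gives the larger one.

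By the Arzelà–Ascoli theorem, the minima over finite intervals converge to the minimum over that half-line. Fact 2 now applies. Her short transfer to $z(s)$ shifts the pursuer's starting point by an arbitrarily small amount, and changes the bound by at most that amount.

(ii) The lower bound follows from (i). For the upper bound, write $\mathrm{Proj}_\Omega x_E(t)=z(s(t))$ with $s(t)$ continuous, and therefore $1$-Lipschitz. Apply Fact 1 to $f(s(t))$, where $f$ attains $U(x_P,s)$.

(iii) Letting $N\to\infty$ in (8) gives $U\ge\rho$. Equality clearly holds at $p=F(s)$.

Conversely, let $f$ be $\nu$-Lipschitz on $\mathbb R$ with $f(s)=p$ and $\|f-z\|\le\rho$. Fix an optimal pair $F,\lambda$ and put $I=\langle\lambda,F-f\rangle$. By (6), as measures,
$$dI\ge\frac{\rho^2-\langle z-f,z-F\rangle}{\rho}\,|d\lambda|\ge\frac{\|F-f\|^2}{2\rho}\,|d\lambda| .$$
Thus $I$ is nondecreasing. It is also bounded, so $\int_{\mathbb R}\|F-f\|^2\,|d\lambda|<\infty$.

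Each period has $|d\lambda|$-mass one. Hence $F-f$, and with it $I$, tends to zero along sequences going to $+\infty$ and to $-\infty$. Monotonicity forces $I\equiv0$, so $f=F$ on the support of $d\lambda$.

This support is nonempty and periodic. Choose $s_*$ in it with $s\in[s_*,s_*+L]$. The restriction of $f$ to this interval has equal endpoints. It extends periodically to an optimal post map with value $p$ at $s$. ∎

By (ii), $U$ is the exact limiting value as the evader's initial position approaches the target. We can now state the main result.

**Proposition 6.** Let $\Omega$ be a planar convex body and let $\gamma>1$.

(i) For every state and every optimal post map $F$,
$$\max\{\rho,\ B(\mathbf x;F)-\rho\}\le\underline V\le\overline V\le\rho+\max\{B(\mathbf x;F),0\}.$$

(ii) If $\operatorname{dist}(x_E,\Omega)\ge\gamma\max_{z\in\Omega}\|z-x_P\|$, then $V=\rho$.

(iii) Suppose the optimal post map $F$ is unique. Then $V=\rho$ wherever $B(\mathbf x;F)\le0$, and $\underline V>\rho$ wherever $B(\mathbf x;F)>0$.

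*Proof.* The upper bound in (i) is (5). For the lower bounds, apply (9) at a visible maximizer of (2), using $U\ge\rho$ and $U(p,s)\ge\|p-F(s)\|-\rho$.

For (ii), the post map $\mathrm{Proj}_\Omega\circ F$ is also optimal, and the hypothesis makes its barrier function nonpositive.

For (iii), the first claim follows from (i). If $B>0$, the compact disc in (9) excludes $F(s)$ at a visible maximizer $z(s)$. By Proposition 5(iii) and continuity, the minimum of $U(\cdot,s)$ on this disc exceeds $\rho$. ∎

## V. Examples

### A. Targets with a Closed-Form Barrier

Let the smallest circle enclosing a planar convex body $\Omega$ have radius $R$ and center at the origin.

**Proposition 7.** We have
$$(1-\nu)\frac{L}{2\pi}\le\rho\le(1-\nu)R .$$
Suppose the origin is interior to $\Omega$. Then $\rho=(1-\nu)R$ exactly when every extreme point of $\Omega$ lies on the circle. In that case $F(z)=\nu z$ is the unique optimal post map, and $V=\rho$ exactly when
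$$\|z-\gamma x_P\|\le\|z-x_E\|\quad\text{for all }z\in\Omega. \tag{10}$$

*Proof.* The bounds follow from Proposition 3 and the post map $\nu z$. Write $\times$ for the planar cross product. When the origin is interior, $z\times z'$ is bounded below by a positive constant.

Suppose $\nu z$ is optimal. By (6), a maximizing $\lambda$ is a nonnegative multiple of $z'$ almost everywhere. Moreover, $d\lambda$ is parallel to $z$ and supported where $\|z\|=R$. Hence $z\times\lambda$ is constant. The constant is positive because $\lambda\not\equiv0$. Therefore $z'=\lambda/\|\lambda\|$ is constant on every boundary arc inside the circle, and such arcs contain no extreme points.

Conversely, suppose all extreme points lie on the circle, and put $\lambda=z'/(z\times z')$. Differentiating $z\times\lambda=1$ gives $d\lambda=-z\,d\mu$ for a scalar measure $\mu$. This measure is nonnegative because $\lambda$ turns counterclockwise, and it is supported where $\|z\|=R$. Thus
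$$\Phi(\lambda)=(1-\nu)\int\langle\lambda,z'\rangle\,ds=(1-\nu)R\int|d\lambda| .$$
After normalization, $\lambda$ is a nowhere vanishing maximizer. This gives both the value and uniqueness.

Finally, $B(\mathbf x;\nu z)\le0$ is condition (10) for visible points. The triangle inequality extends it to all of $\Omega$. ∎

This covers discs, rectangles, acute triangles and regular polygons. Condition (10) is the equal-speed bisector test, applied to a fictitious pursuer at $\gamma x_P$.

**Remark 2.** Enlarging the target can help the pursuer. Take a nonsquare rhombus whose long diagonal has length $2$. Proposition 7 gives $\rho<1-\nu$. Either triangle cut off by that diagonal has $\rho\ge1-\nu$, because a post map sends the ends of the diagonal to points at most $2\nu$ apart.

### B. The Number of Laps

**Proposition 8.** Let $\Omega$ be the unit disc, $x_P=0$ and $\|x_E\|\ge1+\gamma$, so that $V=1-\nu$. Fix $K>0$. Up to an arbitrarily small error, the pursuer can hold the payoff to
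$$\frac{1-\nu}{\sqrt{1+\nu/K^2}} \tag{11}$$
on all plays in which the evader's continuous polar angle stays within $K$ of its initial value.

*Proof.* Let $(1+\delta,\theta)$ be her polar coordinates, with $\theta(0)=0$. Put $b=(1-\nu)/(1+K^2/\nu)$ and $a=\nu+b\le1$, and use the path
$$p=(a-\nu\delta)_+\big(\cos(\nu\theta/a),\ \sin(\nu\theta/a)\big). \tag{12}$$
It starts at the origin. Its radial and tangential speeds are at most $\nu$ times hers. At $\delta=0$ and $|\theta|\le K$,
$$\|p-x_E\|^2=(1-a)^2+2a\big(1-\cos(b\theta/a)\big)\le(1-\nu-b)^2+b^2K^2/\nu .$$
The right side is the square of (11). The delayed strategy of Fact 1 completes the proof. ∎

Thus $O(\varepsilon^{-1/2})$ laps suffice to guarantee $(1-\varepsilon)\rho$ on every planar convex body. For each fixed $\gamma>1$, this order is necessary on the disc. In particular, no evader strategy with a bounded number of laps is optimal at these states.

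**Remark 3.** The optimal post map is also unique for every convex body between concentric discs of radii $1$ and $1+\eta$, where $\eta=\nu(1-\nu)/22$. To see this, suppose a maximizing co-state vanished at $s_0$. Then (7) would hold on $[s_0,s_0+L]$ for nonperiodic $\nu$-Lipschitz paths as well. Use (12) with $\delta=0$ and $K=\pi$, letting the polar angle of $z(s)$ run from $-\pi$ to $\pi$. This gives
$$\rho\le\eta+(1-\nu)(1+\nu/\pi^2)^{-1/2}<1-\nu,$$
contrary to the perimeter bound.

### C. A Counterexample in Three Dimensions

Let $v_1,\dots,v_4\in\mathbb R^3$ be unit vectors with $\langle v_i,v_j\rangle=-1/3$ for $i\ne j$. Let $\mathcal T$ be their convex hull and $\Gamma$ the union of its six edges. Take
$$\Omega=\operatorname{conv}\{v_i,\,-v_i/2: 1\le i\le4\}.$$
Its facets are the twelve triangles $\operatorname{conv}\{v_i,v_j,-v_k/2\}$ with $i,j,k$ distinct. Each contains exactly one edge of $\mathcal T$, and $\partial\Omega\cap\mathcal T=\Gamma$.

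**Proposition 9.** For this target and every $\gamma>1$, we have $\rho=1-\nu$. Nevertheless, there is $r<\rho$ such that, for every $x_P$, $\overline V\le r$ whenever the evader starts sufficiently far away.

*Proof.* The post map $\nu z$ gives $\rho\le1-\nu$. For any post map, put $y_i=v_i-F(v_i)$. Since $\Gamma\subset\partial\Omega$,
$$\langle y_i-y_j,v_i-v_j\rangle\ge(1-\nu)\|v_i-v_j\|^2 .$$
Summing over pairs gives $\sum_i\langle y_i,v_i\rangle\ge4(1-\nu)$. Hence $\rho=1-\nu$.

We now perturb the rule $\nu z(t)$, where $z(t)=\mathrm{Proj}_\Omega x_E(t)$. Below, $c$ and $C$ denote positive constants independent of the evader's path and of the final parameter $\varepsilon$.

*Step 1: a correction with memory.* Root the universal covering tree of $\Gamma$ at a vertex. Give the root, lying over $v_i$, the vector $W=2v_i$. Give a vertex over $v_i$ whose parent lies over $v_j$ the vector
$$W=2v_i+5v_j .$$
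Its children lie over the vertices $v_k$ with $k\notin\{i,j\}$. At any vertex over $v_i$, including the root, the increment $\Delta W$ to a child over $v_k$ therefore satisfies
$$\langle W,v_i\rangle\ge\tfrac13,\qquad\langle\Delta W,v_k-v_i\rangle=-\tfrac43 . \tag{13}$$
Extend $W$ linearly along the edges. It is bounded and Lipschitz.

On each facet define a map $\kappa$ into $\Gamma$ as follows. Project orthogonally onto the facet's edge in $\Gamma$, collapse the outer thirds of that edge to its endpoints, and stretch the middle third linearly. For small $\delta>0$, these definitions agree within distance $3\delta$ of $\Gamma$. Let $\chi$ be a Lipschitz cutoff equal to one within distance $\delta$ of $\Gamma$ and zero beyond distance $2\delta$.

On each maximal time interval where $\operatorname{dist}(z(t),\Gamma)<3\delta$, lift $\kappa(z(t))$ to the tree, choosing the initial lift by a fixed rule. Let $w(t)$ be $\chi(z(t))$ times the value of $W$ at the lifted point. Put $w=0$ at other times. Then $w$ is causal, bounded and Lipschitz, with $\|\dot w\|\le C\|\dot z\|$ almost everywhere.

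*Step 2: saving speed.* Choose finitely many half-spaces $\langle n_l,z\rangle\le b_l$ containing $\mathcal T$, with unit normals, including the four that define $\mathcal T$. By compactness, we can arrange that every boundary point at distance at least $\delta$ from $\Gamma$ violates three of them with independent normals. Set
$$A(z)=z-\eta\sum_l(\langle n_l,z\rangle-b_l)_+\,n_l .$$
On the polytope $\Omega$ we have $1-\|z\|\ge c\min_i\|z-v_i\|$, while $\|A(z)-z\|\le C\eta\min_i\|z-v_i\|$. Fix $\eta>0$ so small that $\eta\sum_l n_ln_l^\top\preceq \frac12\mathrm{Id}$ and
$$\|z-\nu A(z)\|<1-\nu\quad\text{on }\partial\Omega\setminus\{v_1,\dots,v_4\}. \tag{14}$$

Let $q=A(z)+\varepsilon w$ and $u=\dot z$. Almost everywhere, $\dot q=u-Hu+\varepsilon\dot w$, where $H=\eta\sum n_ln_l^\top$ is summed over those $l$ with $\langle n_l,z\rangle\ge b_l$. Hence
$$\|\dot q\|^2-\|u\|^2\le-\langle Hu,u\rangle+2\varepsilon\langle u,\dot w\rangle+2\varepsilon^2\|\dot w\|^2. \tag{15}$$
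At distance at least $\delta$ from $\Gamma$ we have $\langle Hu,u\rangle\ge c\|u\|^2$. The right side of (15) is then nonpositive for small $\varepsilon$.

Closer to $\Gamma$ we have $\chi=1$. For almost every time, $u$ is parallel to a facet containing $z$. Split $u=u_\parallel+u_\perp$ along and across that facet's edge in $\Gamma$. The facet lies beyond a face plane of $\mathcal T$ and meets it at a nonzero angle, so $\langle Hu,u\rangle\ge c\|u_\perp\|^2$.

On the collapsed parts, $\dot w=0$ almost everywhere. On a middle third, (13) gives
$$\langle u,\dot w\rangle\le-c\|u_\parallel\|^2+C\|u_\parallel\|\|u_\perp\|,\qquad\|\dot w\|\le C\|u_\parallel\| .$$
By Young's inequality, the right side of (15) is again nonpositive for small $\varepsilon$. Thus $q$ is $1$-Lipschitz.

*Step 3: the payoff.* Since $A(v_i)=v_i$, (13) implies $\langle z-\nu A(z),w\rangle\ge(1-\nu)/4$ in a fixed neighborhood of each $v_i$. There,
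$$\|z-\nu q\|^2\le(1-\nu)^2-\varepsilon\nu(1-\nu)/2+C\varepsilon^2 .$$
Outside these neighborhoods, (14) holds with a uniform margin. For small $\varepsilon$, the distance $\|z-\nu q\|$ is therefore uniformly below $1-\nu$.

Since $q$ is bounded, there are $\nu'<\nu$ and $r<1-\nu$ with $\|z-\nu'q\|\le r$ on all plays. Add to $\nu'q(t)$ an offset that starts at $x_P-\nu'q(0)$ and shrinks to zero at speed $\nu-\nu'$. If the evader starts sufficiently far away, the offset vanishes before she can attack. Fact 1 gives $\overline V\le r$. ∎

**Remark 4.** The loss is bounded in every dimension. Let $D$ be the diameter of $\Omega$, and take a planar section through an interior point and the ends of a diameter. Its perimeter is at least $2D$. Project the pursuer's path onto this plane and apply Propositions 3 and 4 and Fact 2. This gives $\underline V\ge(1-\nu)D/\pi$. By Jung's theorem, $\Omega$ lies in a ball of radius $D/\sqrt2$, so $\rho\le(1-\nu)D/\sqrt2$. Thus $\underline V\ge(\sqrt2/\pi)\rho$ at every state.

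## VI. Conclusions

Against a faster evader, the least miss distance on a planar convex body is the optimal value of the convex program (1). When its minimizer is unique, (2) is an exact barrier function for attaining that distance. Straight attacks no longer suffice: on the disc, guaranteeing the value to relative accuracy $\varepsilon$ takes order $\varepsilon^{-1/2}$ laps. The restriction to the plane is necessary, since in three dimensions the pursuer can profit from remembering the evader's route. The exact planar value at general states, the exact barrier when the minimizer is not unique, and the least value in higher dimensions remain open.
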